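\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\Xs}{X_\star}

\begin{document}
\title{An Iteration of Efficiency Index Two for Outer Generalized Inverses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pan, Soleymani and Zhao computed outer generalized inverses with convergence order 18 and seven matrix products per loop, that is, with efficiency index 1.511. Later work raised the index to 1.570. We count conjugate transposition as free, like matrix addition, and reach the index 2. Apart from six products spent once, our iteration uses one product per loop, and it converges quadratically in exact arithmetic whenever the outer inverse exists. No iteration with fixed coefficients has a larger index. A variant for real matrices uses only real products. For the Moore--Penrose inverse over the complex field we determine, up to one product, the least cost of a fixed-coefficient algorithm for given accuracy and given bounds on the singular values. For the same task we obtain an iteration of order 32 with seven products that is stable to first order. Without transposition, and with complex coefficients, we obtain order 16 with six products.
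\end{abstract}
\maketitle

\section{The Subject, Earlier Work, and New Results}

\subsection{Generalized inverses by matrix multiplication}
Generalized inverses arise in least squares problems, in singular linear systems, and in preconditioning \cite{BG}. Iterations that compute them by matrix products alone are easy to parallelize and can use any multiplication routine. An iteration of order $p$ with $c$ products per loop is customarily rated by its \emph{efficiency index} $p^{1/c}$. We ask how large this index can be.

\subsection{Outer inverses and the cost model}
We write $\Ran(\cdot)$ and $\Nul(\cdot)$ for the range and the null space, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $A^\dagger$ for the Moore--Penrose inverse, and $\kappa(A)=\|A\|\,\|A^\dagger\|$. Furthermore, for a square matrix $Z$,
\[
\re Z=\frac{Z+Z^*}{2},\qquad \im Z=\frac{Z-Z^*}{2i},\qquad\text{and}\qquad s_p(x)=1+x+\dots+x^{p-1}.
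\]

Let $A\in\C^{m\times n}$ and let $G\in\C^{n\times m}$ have rank $r\ge1$. The outer inverse $\Xs=A^{(2)}_{\Ran(G),\Nul(G)}$ is the solution of $XAX=X$ that has the range and the null space of $G$. Take a full rank factorization $G=G_1G_2$ and put $M=G_2AG_1$. The matrices with this range and null space are the matrices $G_1NG_2$ with $N$ nonsingular, and for them $XAX=X$ means $NMN=N$. Hence $\Xs$ exists if and only if $M$ is nonsingular, that is,
\begin{equation}\label{exist}
\rank(GAG)=\rank G,
\end{equation}
and then $\Xs=G_1M^{-1}G_2$. In particular $\Xs AG=G=GA\Xs$, and $P=A\Xs$ is a projector. The choice $G=A^*$ gives $A^\dagger$, and $G=A^{\mathrm{ind}(A)}$ gives the Drazin inverse.

As in \cite{PSZ}, we count products of complex matrices whose dimensions are $m$ or $n$, and we do not count linear combinations. \emph{We also do not count conjugate transposition}, which likewise takes time linear in the number of entries. We do not merge products by stacking matrices into larger ones. Convergence statements refer to exact arithmetic.

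\subsection{The known iterations}
The hyperpower iteration of order $p$ is
\begin{equation}\label{HP}
X_{k+1}=X_k\,s_p(R_k),\qquad R_k=I-AX_k .
\end{equation}
For $p=2$ it is the method of Schulz \cite{Schulz}, of index $\sqrt2$. Pan, Soleymani and Zhao \cite[Theorem 3.1]{PSZ} realized $p=18$ with seven products. Their convergence theorem assumes that $X_0=\alpha_0G$, with $\alpha_0$ real, and that
\begin{equation}\label{init}
\|F_0\|<1,\qquad F_0=P-AX_0 .
\end{equation}
With an eighth product they made the iteration for $A^\dagger$ stable to first order.

Order 9 can be reached with five products \cite{PP}; see also \cite{Sao}. Petkovi\'c, Krsti\'c and Rajkovi\'c \cite{PKR} gained further efficiency with six products by replacing $s_p$ with other polynomials. Sao \cite{Sao} reports a numerically determined scheme of order 15 with six products. Its index $15^{1/6}\approx1.570$ is the largest that we know in the literature. Coefficients adapted to the current residual are used in \cite{CT,KKRP}. Successive matrix squaring \cite{CKM} performs a Schulz step by one squaring, but of a block matrix, and this amounts to two products of the original size.

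\subsection{New results}
\begin{enumerate}
\item Under \eqref{exist} alone, an iteration with one product per loop converges quadratically to $\Xs$. Setting it up and forming the output take six more products in total (Theorem \ref{main}). Thus seven products now raise the order by the factor 128 rather than 18. A real version needs the parity of $r$ and a generic skew-symmetric matrix (Theorem \ref{real}).
\item If $AG$ is Hermitian, a step of \eqref{HP} of order $2^\ell+1$ takes $\ell+2$ products, so seven products give order 33. Five products spent once reduce every outer inverse to this case (Theorem \ref{hyper}).
\item The index 2 is optimal among algorithms with fixed coefficients. Within that class we find the least number of products for approximating $A^\dagger$ up to one product, and exactly for Hermitian $A$ (Section 5).
\item For $A^\dagger$, seven products give order 32 together with first order stability, and $\ell+6$ products give order $2^\ell+1$ together with self-correction, whatever the rank of $A$ (Section 6).
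\item Without transposition, six products and complex coefficients give local order 16, whereas the count in item (2) is unattainable for $\ell\ge4$ (Section 7).
\end{enumerate}

The main device is to obtain two Hermitian products as the Hermitian and the skew-Hermitian part of one general product. It is a matrix analogue of computing two real Fourier transforms by one complex transform \cite{CLW}. In a different way, transposition is used in \cite{DPS} to save products in forming $AA^*$.

\subsection{Organization of the paper}
Section 2 describes the algorithms and Section 3 proves their convergence. Section 4 treats stopping and scaling, Section 5 optimality, and Section 6 stability. Section 7 concerns iterations without transposition, and Section 8 concludes.

\section{The Fast Algorithms}

Given a Hermitian matrix $R$, put $Q_0=R$ and $S_0=I$, and repeat
\begin{equation}\label{pack}
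\left\{\begin{array}{l}
Z_j=Q_j\,(Q_j+iS_j),\\[1mm]
Q_{j+1}=\re Z_j,\qquad S_{j+1}=S_j+\im Z_j .
\end{array}\right.
\end{equation}
Each step involves one product.

\begin{lem}\label{packlem}
For all $j\ge0$ we have $Q_j=R^{2^j}$ and $S_j=s_{2^j}(R)$.
\end{lem}
\begin{proof}
Assume this for $j$. Then $Q_j^2$ and $Q_jS_j$ are real polynomials in $R$, so they are Hermitian. Therefore $\re Z_j=Q_j^2$ and $\im Z_j=Q_jS_j$. It remains to note that $(1+x^N)s_N(x)=s_{2N}(x)$.
\end{proof}

In general $I-AX_0$ is not Hermitian. We get around this by a variant of the classical representations of outer inverses through $\{1\}$-inverses (cf.\ \cite{BG}). From now on
\[
Y=AG,\qquad W=Y^2 .
\]

\begin{lem}\label{repr}
Assume \eqref{exist}. Then $\Ran(W)=\Ran(Y)$ has dimension $r$, and $\Xs=GW^-Y$ for every matrix $W^-$ such that $WW^-W=W$.
\end{lem}
\begin{proof}
We have $Y=(AG_1)G_2$ and $W=(AG_1)MG_2$. Here $G_2$ has full row rank, and $AG_1$ has full column rank because $M$ is nonsingular. This proves the first claim. Cancelling the outer factors in $WW^-W=W$ gives $G_2W^-AG_1=M^{-1}$. Hence $GW^-Y=G_1M^{-1}G_2$.
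\end{proof}

\noindent\textbf{Algorithm 1 (one product per loop).}
Compute $Y$ and $W$. Choose $0<\alpha<2/\|W\|^2$, for example $\alpha=\|W\|_F^{-2}$, and compute
\begin{equation}\label{setup}
V=\alpha GW^*,\qquad R=I-\alpha WW^* .
\end{equation}
Perform $k$ loops of \eqref{pack} and output $X_k=VS_kY$. The total is $k+6$ products.

\medskip
\noindent\textbf{Algorithm 2 (hyperpower form).}
Fix $\ell\ge1$, and let $B\in\C^{m\times n}$ and $V_0\in\C^{n\times m}$ be such that $BV_0$ is Hermitian. In loop $k$, apply $\ell$ steps of \eqref{pack} to $R=I-BV_k$ and put
\begin{equation}\label{alg2}
V_{k+1}=V_k\,(S_\ell+Q_\ell).
\end{equation}
A loop takes $\ell+2$ products and passes only $V_{k+1}$ to the next loop.

\medskip
For real data \eqref{pack} still calls for complex arithmetic. To avoid it, we let a real skew-symmetric matrix take over the role of $i$.

\medskip
\noindent\textbf{Algorithm 3 (real $A$ and $G$).}
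If $r$ is even, put $\widehat W=W$, $\widehat G=G$, $\widehat Y=Y$. If $r$ is odd, put $\widehat W=\diag(W,1)$, and obtain $\widehat G$ and $\widehat Y$ by appending a zero column to $G$ and a zero row to $Y$. Choose a real $J=-J^T$ such that
\begin{equation}\label{Jcond}
K=\widehat WJ\widehat W^T\quad\text{has the same rank as }\widehat W .
\end{equation}
With $\beta=\|K\|_F^{-2}$, start from $Q_0=I-\beta KK^T$ and $L_0=\beta K^T$, and repeat
\begin{equation}\label{realpack}
Z_j=Q_j(Q_j+L_j),\qquad Q_{j+1}=\tfrac12(Z_j+Z_j^T),\qquad L_{j+1}=L_j+\tfrac12(Z_j-Z_j^T).
\end{equation}
Output $X_k=\widehat G(J\widehat W^T)L_k\widehat Y$. The total is $k+8$ real products. The border added for odd $r$ costs only $O((m+n)^2)$ extra operations per product.

\section{Convergence and Error Analysis}

\begin{thm}\label{main}
Assume \eqref{exist}. Put $F=WW^\dagger-\alpha WW^*$ and $q=\|F\|$. Then $q<1$, and the output of Algorithm 1 satisfies
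\begin{equation}\label{err}
\Xs-X_k=GW^\dagger F^{2^k}Y .
\end{equation}
With $C_1=\|YA\|\,\|Y^\dagger\|$ and $C_2=\|GW^\dagger\|\,\|Y\|$ we have
\[
C_1^{-1}q^{2^k}\le\|\Xs-X_k\|\le C_2\,q^{2^k},\qquad
\|\Xs-X_{k+1}\|\le C_1^2C_2\,\|\Xs-X_k\|^2 .
\]
Thus the algorithm converges quadratically and has efficiency index $2$.
\end{thm}
\begin{proof}
Let $\Pi=WW^\dagger$. The Hermitian matrix $F$ vanishes on $\Ran(W)^\perp$. On $\Ran(W)$ its eigenvalues are $1-\alpha\sigma^2$, where $\sigma$ runs over the nonzero singular values of $W$. Hence $q<1$, and $R^N=F^N+(I-\Pi)$ for $N\ge1$. Since $\alpha W^*=W^\dagger(I-R)$ and $W^\dagger(I-\Pi)=0$,
\begin{equation}\label{key}
V s_N(R)\,Y=GW^\dagger(I-R^N)Y=\Xs-GW^\dagger F^NY ,
\end{equation}
where the last step uses Lemma \ref{repr}. By Lemma \ref{packlem}, the case $N=2^k$ is \eqref{err}, and the upper bound follows.

Next, $YAG=W$, and $YY^\dagger=\Pi$ by Lemma \ref{repr}. Therefore
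\begin{equation}\label{back}
YA\,(GW^\dagger F^NY)\,Y^\dagger=\Pi F^N\Pi=F^N .
\end{equation}
As $\|F^N\|=q^N$, this gives the lower bound. The two bounds together imply the last inequality.
\end{proof}

\begin{thm}\label{hyper}
Assume \eqref{exist} and let $p=2^\ell+1$.
\begin{enumerate}
\item[(a)] Let $AG$ be Hermitian and let $X_0=\alpha_0G$ satisfy \eqref{init}. Then Algorithm 2 with $B=A$ and $V_0=X_0$ produces exactly the iterates \eqref{HP}, and $\Xs-V_k=\Xs F_0^{p^k}$.
\item[(b)] For arbitrary $AG$, Algorithm 2 with $B=YA$ and $V_0=V$ from \eqref{setup} satisfies $\Xs-V_kY=GW^\dagger F^{p^k}Y$. It needs four products before the first loop and one after the last.
\end{enumerate}
In both cases the convergence has order $p$ at the cost of $\ell+2$ products per loop.
\end{thm}
\begin{proof}
Write $R_k=I-BV_k$. The matrix $R_0$ is Hermitian, since in case (b) $BV_0=\alpha WW^*$. If $R_k$ is Hermitian, Lemma \ref{packlem} gives $V_{k+1}=V_ks_p(R_k)$, and so $R_{k+1}=R_k^p$ is Hermitian too. By induction $V_k=V_0s_{p^k}(R_0)$. Part (b), including the order, now follows from \eqref{key} and \eqref{back} with $N=p^k$.

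In case (a) we have $PF_0=F_0P=F_0$, so $R_0^N=F_0^N+(I-P)$. Moreover $V_0=\Xs(I-R_0)$ and $\Xs(I-P)=0$. Hence $V_k=\Xs-\Xs F_0^{p^k}$. The errors $E_k=\Xs-V_k$ therefore tend to zero and satisfy $E_{k+1}=\Xs(AE_k)^p$.
\end{proof}

\begin{thm}\label{real}
Let $A$ and $G$ be real and assume \eqref{exist}. Then \eqref{Jcond} holds for all skew-symmetric $J$ outside a proper algebraic subset. If $r=m$, it holds for every nonsingular skew-symmetric $J$. Under \eqref{Jcond}, Algorithm 3 satisfies $\|\Xs-X_k\|\le C\,\widehat q^{\;2^k}$ for some $C$ and $\widehat q<1$ independent of $k$.
\end{thm}
\begin{proof}
The rank of $\widehat W$ is even. For a full rank factorization $\widehat W=W_1W_2$, condition \eqref{Jcond} says that $\det(W_2JW_2^T)\ne0$. The map $J\mapsto W_2JW_2^T$ is onto the skew-symmetric matrices of even order $\rank\widehat W$, so this determinant is a nonzero polynomial in $J$. If $r=m$, then $W_2$ is square and nonsingular. This proves the claims about $J$.

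Since $K^T=-K$, even polynomials in $K$ are symmetric and odd ones are skew-symmetric. By induction $Q_j$ is even and $L_j$ is odd, and \eqref{realpack} reads $Q_{j+1}=Q_j^2$, $L_{j+1}=(I+Q_j)L_j$. As in the proof of Theorem \ref{main},
\[
L_k=\beta K^Ts_{2^k}(Q_0)=K^\dagger\bigl(I-\widehat F^{\,2^k}\bigr),\qquad \widehat F=KK^\dagger-\beta KK^T,\qquad \widehat q=\|\widehat F\|<1 .
\]
By \eqref{Jcond}, $\Ran(K)=\Ran(\widehat W)$, so $\widehat W(J\widehat W^TK^\dagger)\widehat W=KK^\dagger\widehat W=\widehat W$. Thus the leading $m\times m$ block $W^-$ of $J\widehat W^TK^\dagger$ satisfies $WW^-W=W$. Lemma \ref{repr} gives $\widehat GJ\widehat W^TK^\dagger\widehat Y=\Xs$, and the estimate follows.
\end{proof}

\section{Stopping Criterion, Initial Phase, and Scaling}

In Algorithm 1 we have, for $k\ge1$,
\[
q^{2^k}\le \Tr Q_k-(m-r)\le r\,q^{2^k},
\]
because the middle term equals $\Tr F^{2^k}$. When $r$ is known, this gives a stopping test that needs no product.

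For $\alpha=\|W\|_F^{-2}$ we have $1-q\ge1/(r\kappa(W)^2)$. Hence $q^{2^k}\le\varepsilon$ as soon as $2^k\ge r\kappa(W)^2\ln(1/\varepsilon)$. Under the hypothesis \eqref{init} of \cite{PSZ}, with $\delta=\|F_0\|$,
\[
\kappa(W)\le\|P\|\Bigl(\frac{1+\delta}{1-\delta}\Bigr)^2 .
\]
Indeed, $\alpha_0^2W=P(I-F_0)^2$, so $W^-=\alpha_0^2(I-F_0)^{-2}$ satisfies $WW^-W=W$, and $W^\dagger=(W^\dagger W)W^-(WW^\dagger)$ has norm at most $\|W^-\|$. Thus passing to a Hermitian residual adds a number of loops that is bounded independently of $\varepsilon$.

For $A^\dagger$ no such passage is needed, and \eqref{pack} can be combined with the Chebyshev scaling of Pan and Schreiber \cite{PS}. Fix $\kappa>1$, and let $\mathcal A_\kappa$ be the set of matrices in $\C^{m\times n}$ whose nonzero singular values lie in $[1/\kappa,1]$. With $T_N$ the Chebyshev polynomial, put
\[
\tau=\frac{\kappa^2+1}{\kappa^2-1},\qquad \alpha=\frac{2}{1+\kappa^{-2}},\qquad
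\varepsilon_N=\frac1{T_N(\tau)},\qquad \rho_N(y)=\varepsilon_N\,T_N\bigl(\tau(1-\alpha y)\bigr).
\]
Then $\rho_N(0)=1$ and $|\rho_N|\le\varepsilon_N$ on $[\kappa^{-2},1]$. The values $\pm\varepsilon_N$ are attained alternately at $N+1$ points of this interval.

\begin{thm}\label{cheb}
For $A\in\mathcal A_\kappa$ and $\ell\ge0$, a matrix $X$ with
\[
\|AA^\dagger-AX\|\le\varepsilon_{2^\ell},\qquad \|A^\dagger-X\|\le\varepsilon_{2^\ell}\|A^\dagger\|
\]
can be computed with $\ell+2$ products, and with $\ell+1$ products if $A$ is Hermitian. The coefficients depend only on $\kappa$.
\end{thm}
\begin{proof}
Start from $Q_0=I-\alpha AA^*$ and $S_0=I$. With $Z_j$ as in \eqref{pack} and $\gamma_j=1+\varepsilon_{2^{j+1}}$, use the updates
\[
Q_{j+1}=\gamma_j\re Z_j-(\gamma_j-1)I,\qquad S_{j+1}=\gamma_j(S_j+\im Z_j).
\]
All $Q_j$ and $S_j$ are real polynomials in $AA^*$, so again $\re Z_j=Q_j^2$ and $\im Z_j=Q_jS_j$. From $T_{2N}=2T_N^2-1$ we get $\rho_{2N}=(1+\varepsilon_{2N})\rho_N^2-\varepsilon_{2N}$, whence $Q_j=\rho_{2^j}(AA^*)$. Also $I-Q_{j+1}=\gamma_j(I+Q_j)(I-Q_j)$, whence $I-Q_j=(I-Q_0)S_j$. Therefore
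\[
X=\alpha A^*S_\ell=A^\dagger\bigl(I-\rho_{2^\ell}(AA^*)\bigr),
\]
which gives both bounds. If $A=A^*$, start from $S_0=\alpha A$ instead. Then all $Q_j$ and $S_j$ are real polynomials in $A$, and $S_\ell$ itself equals $X$.
\end{proof}

\section{Computational Efficiency and Optimality}

The following table compares the indices. Products spent only once are not included.

\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Iteration & Order & Products per loop & Index\\ \hline\hline
Schulz \cite{Schulz} & 2 & 2 & 1.414\\
Pan, Soleymani and Zhao \cite{PSZ} & 18 & 7 & 1.511\\
Petkovi\'c and Petkovi\'c \cite{PP} & 9 & 5 & 1.552\\
Sao \cite{Sao}, numerical coefficients & 15 & 6 & 1.570\\
Theorem \ref{sixteen}, no transposition & 16 & 6 & 1.587\\
Algorithm 2, $\ell=5$ & 33 & 7 & 1.648\\
Algorithms 1 and 3 & 2 & 1 & \textbf{2}\\ \hline
Stable iteration for $A^\dagger$ in \cite{PSZ} & 18 & 8 & 1.435\\
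Stable iteration of Theorem \ref{stable}, $\ell=5$ & 32 & 7 & 1.641\\ \hline
\end{tabular}
\end{center}

Our lower bounds use the degree argument that is familiar from scalar iterations \cite{Kung}. By a \emph{fixed-coefficient algorithm} with $c$ products we mean the following. It forms $c$ matrix products in succession, of any sizes. The entries of each factor, and of the output, are fixed affine functions of the real and imaginary parts of the entries of $A$ and of the earlier products. This allows transposition, block operations, and multiplication by constant matrices free of charge. Let $D$ be the $m\times n$ matrix with ones on the diagonal and zeros elsewhere.

\begin{thm}\label{lower}
Let $c\ge1$. In each of the following cases there is a real diagonal $A\in\mathcal A_\kappa$ of full rank for which the output $X$ satisfies $\|AA^\dagger-AX\|\ge\varepsilon_{2^{c-1}}$.
\begin{enumerate}
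\item[(a)] $X$ is computed by a fixed-coefficient algorithm with $c$ products.
\item[(b)] $m=n\ge2^c+2$, and $X$ is computed from $I$ and $A$ by $c$ products, conjugate transpositions, and linear combinations whose scalar coefficients may depend on $A$ in any way.
\end{enumerate}
\end{thm}
\begin{proof}
Let $N=2^{c-1}$ and let $y_0,\dots,y_N$ be the alternation points of $\rho_N$. A product at most doubles the degree, and the other operations do not raise it.

In case (a) take $A=aD$ with $a$ real. The real part of the $(1,1)$ entry of $X$ is a real polynomial $\xi(a)$ of degree at most $2N$. In case (b) take one diagonal matrix $A$ whose set of eigenvalues is $\{\pm\sqrt{y_0},\dots,\pm\sqrt{y_N}\}$. Then $X$ is a polynomial in $A$ of degree at most $2N$, and we obtain $\xi$ by taking the real parts of its coefficients.

If the claim fails, then in both cases $|1-a\xi(a)|<\varepsilon_N$ at all points $a=\pm\sqrt{y_j}$. The even part of $1-a\xi(a)$ has the form $\rho(a^2)$, where $\deg\rho\le N$, $\rho(0)=1$, and $|\rho(y_j)|<\varepsilon_N$. So $\rho_N-\rho$ is a nonzero polynomial of degree at most $N$ with $N$ positive zeros and a zero at the origin. This is impossible.
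\end{proof}

Theorems \ref{cheb} and \ref{lower} together give the following count.

\begin{cor}\label{count}
Let $0<\varepsilon<1/\tau$ and
\[
\nu=\Bigl\lceil\log_2\frac{\operatorname{arccosh}(1/\varepsilon)}{\operatorname{arccosh}\tau}\Bigr\rceil,\qquad\text{where }\operatorname{arccosh}\tau=\ln\frac{\kappa+1}{\kappa-1}.
\]
The least number of products in a fixed-coefficient algorithm that achieves $\|AA^\dagger-AX\|\le\varepsilon$ on $\mathcal A_\kappa$ is $\nu+1$ or $\nu+2$. For $m=n$, on the Hermitian matrices in $\mathcal A_\kappa$, it is exactly $\nu+1$.
\end{cor}
\begin{proof}
We have $\nu\ge1$, and $\varepsilon_{2^\ell}\le\varepsilon$ if and only if $\ell\ge\nu$.
\end{proof}

The bound on the index holds even if we ask only for local convergence.

\begin{thm}\label{index}
For each $k$, let $X_k$ be computed by a fixed-coefficient algorithm with at most $c_0+ck$ products. Suppose that for every $a$ in some interval of positive numbers there are $C$ and $q<1$ such that $\|AA^\dagger-AX_k\|\le Cq^{p^k}$ for $A=aD$ and all $k$. Then $p\le2^c$.
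\end{thm}
\begin{proof}
The real part of the $(1,1)$ entry of $AA^\dagger-AX_k$ is a polynomial $\pi_k(a)=1-a\xi_k(a)$ of degree at most $d_k=2^{c_0+ck}+1$. The closed sets
\[
\{a:\ |\pi_k(a)|\le j(1-1/j)^{p^k}\text{ for all }k\},\qquad j=2,3,\dots,
\]
cover the interval. By Baire's theorem one of them contains a subinterval. Chebyshev's bound on the growth of a polynomial outside an interval gives $1=\pi_k(0)\le\Lambda^{d_k}j(1-1/j)^{p^k}$, where $\Lambda$ depends only on the subinterval. Hence $p^k=O(2^{ck})$.
\end{proof}

\section{Numerically Stable Iterations}

If $A$ is rank deficient, the hyperpower iteration amplifies some perturbations of $A^\dagger$ by the factor $p$ in each loop \cite{PS,PSZ}. As in \cite{PSZ}, we study stability for $A^\dagger$ and to first order in a perturbation of the iterate. We remove the amplification without an extra product, by using a polynomial that vanishes at 1.

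Let $\ell\ge2$ and $p=2^\ell$. Given $X$, put $R=I-AX$, apply $\ell$ steps of \eqref{pack} to $H=\re R$, and define
\begin{equation}\label{Phi}
\Phi(X)=X\,(S_\ell-pQ_\ell+R-H).
\end{equation}
This takes $\ell+2$ products.

\begin{thm}\label{stable}
\begin{enumerate}
\item[(a)] Let $X_0=A^*h(AA^*)$ for a real polynomial $h$, and let $\|AA^\dagger-AX_0\|\le1/2$. Then the iteration $X_{k+1}=\Phi(X_k)$ converges to $A^\dagger$ with order $p$.
\item[(b)] For arbitrary $E\in\C^{n\times m}$ tending to zero,
\[
\Phi(A^\dagger+E)=A^\dagger+(I-A^\dagger A)\,E\,AA^\dagger+O(\|E\|^2).
\]
Thus the derivative of $\Phi$ at $A^\dagger$ is a projection of norm at most one.
\end{enumerate}
\end{thm}
\begin{proof}
Let $f(x)=s_p(x)-px^p$, so that $S_\ell-pQ_\ell=f(H)$.

(a) By induction each $X_k$ is $A^*$ times a real polynomial in $AA^*$, and $R=H$ in each loop. The residual is transformed by
\[
\varphi(x)=1-(1-x)f(x)=x^p\bigl(1+p(1-x)\bigr).
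\]
Since $\varphi(0)=0$ and $\varphi(1)=1$, the matrices $F_k=AA^\dagger-AX_k$ satisfy $F_{k+1}=\varphi(F_k)$. If $\|F_k\|\le1/2$, then
\[
\|F_{k+1}\|\le(1+3p/2)\|F_k\|^p\le\tfrac78\|F_k\|,
\]
because $p\ge4$. The claim follows from $A^\dagger-X_k=A^\dagger F_k$ and $F_k=A(A^\dagger-X_k)$.

(b) In the bases of singular vectors $A=\diag(\Sigma,0)$ with $\Sigma$ nonsingular. Partition $E$ accordingly and omit all terms of order $\|E\|^2$. Then
\[
R=\begin{bmatrix}-\Sigma E_{11}&-\Sigma E_{12}\\0&I\end{bmatrix},\qquad
H^j=\begin{bmatrix}0&-\frac12\Sigma E_{12}\\-\frac12(\Sigma E_{12})^*&I\end{bmatrix}\quad(j\ge2).
\]
The coefficients of $x^2,\dots,x^p$ in $f$ add up to $f(1)-2=-2$. Hence $f(H)+R-H=I+R-2H^2$, and
\[
\Phi(A^\dagger+E)=\begin{bmatrix}\Sigma^{-1}+E_{11}&E_{12}\\E_{21}&E_{22}\end{bmatrix}
\begin{bmatrix}I-\Sigma E_{11}&0\\(\Sigma E_{12})^*&0\end{bmatrix}
=\begin{bmatrix}\Sigma^{-1}&0\\E_{21}&0\end{bmatrix}.\qedhere
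\]
\end{proof}

Theorem \ref{cheb} supplies an initial matrix for part (a). For comparison, the eight-product iteration of \cite{PSZ} retains both $E_{12}$ and $E_{21}$.

With four more products per loop, small perturbations in every direction are removed at the full order of convergence. Self-correcting schemes for generalized inverses have been studied before (see \cite{Stan}); our concern is the number of products. Given $X$, compute
\[
L=A^*(X^*X),\qquad U=AL,\qquad R=I-UU^*,
\]
apply $\ell$ steps of \eqref{pack} to $R$, and put $\Psi(X)=(LU^*)(S_\ell+Q_\ell)$. This takes $\ell+6$ products.

\begin{thm}\label{self}
Let $A\ne0$ and $p=2^\ell+1$. For every $X\in\C^{n\times m}$ whose relative error $\eta=\|X-A^\dagger\|/\|A^\dagger\|$ is at most $1/(3\kappa(A)^2)$,
\[
\|\Psi(X)-A^\dagger\|\le\bigl(9\kappa(A)^2\eta\bigr)^p\,\|A^\dagger\| .
\]
The index $p^{1/(\ell+6)}$ of this self-correcting iteration tends to $2$ as $\ell\to\infty$.
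\end{thm}
\begin{proof}
Let $\Pi=AA^\dagger$ and $F=\Pi-UU^*$. For every $X$ the matrix $R$ is Hermitian, $L=A^\dagger U$, and $U=\Pi U$. So $F=\Pi F\Pi$ and
\[
\Psi(X)=A^\dagger(I-R)s_p(R)=A^\dagger-A^\dagger F^p .
\]
Put $E=X-A^\dagger$. Since $AA^*(A^\dagger)^*=A$,
\[
U-\Pi=AE+AA^*E^*A^\dagger+AA^*E^*E .
\]
With $\kappa=\kappa(A)$, the norm $d$ of this matrix is at most $\kappa\eta+\kappa^2\eta+\kappa^2\eta^2\le3\kappa^2\eta\le1$. Hence $\|F\|\le2d+d^2\le9\kappa^2\eta$.
\end{proof}

\section{Iterations without Transposition}

In this section we allow only products and linear combinations, as in the loop of \cite{PSZ}. Schemes that match a series through degree 15 with four products were found numerically for the exponential by Sastre, Ib\'a\~nez and Defez \cite{SID}. We prove that one exists over $\C$ for the geometric series.

\begin{thm}\label{sixteen}
For some $\theta\in\C$, the polynomial $f(x)=s_{16}(x)+\theta x^{16}$ can be evaluated by four products and complex linear combinations. Assume \eqref{exist}, and let $X_0=\alpha_0G$ satisfy $(|1-\theta|+|\theta|)\,\|F_0\|^{15}<1$. Then the six-product iteration $X_{k+1}=X_kf(I-AX_k)$ converges to $\Xs$ with order $16$.
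\end{thm}
\begin{proof}
\emph{Choice of $\theta$.} For a parameter $t$ put $\sigma=1-t$, and define power series with constant term 1 by
\[
g(y)=\sum_j g_jy^j=\Bigl(\frac{1-\sigma y}{1-y}\Bigr)^{1/2}=(1+ty+ty^2+\cdots)^{1/2},\qquad e(y)=\sum_j e_jy^j=g(y)^{1/2}.
\]
Here $g_1=t/2$, $e_1=t/4$, and $e_5/t$ is a polynomial of degree four in $t$. Since $g'=\frac t2(1-y)^{-3/2}(1-\sigma y)^{-1/2}$, we have
\[
9g_9=\frac t2\,u(\sigma),\qquad u(\sigma)=\sum_{j=0}^8\frac{(3/2)_{8-j}\,(1/2)_j}{(8-j)!\,j!}\,\sigma^j ,
\]
where $(a)_j$ is the rising factorial. The coefficients of $u$ are positive, so $u(0)u(1)\ne0$. Their ratios show that $u$ is a multiple of ${}_2F_1(-8,\frac12;-\frac{17}2;\sigma)$, so that
\[
2\sigma(1-\sigma)u''+(13\sigma-17)u'+8u=0 .
\]
A nonzero solution of this equation has no multiple zero outside $\{0,1\}$. Thus $u$ has eight distinct zeros. At most four of them give $e_5=0$, and at most one gives $t=32/13$. Fix one of the others and put $\theta=1/t$. Then
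\[
g_9=0,\qquad e_5\ne0,\qquad t\notin\{0,1,32/13\}.
\]
The identity $(1-y)(1-\sigma y)g'=\frac t2g$ yields
\[
(j+1)g_{j+1}=\bigl((1+\sigma)j+t/2\bigr)g_j-\sigma(j-1)g_{j-1}.
\]
If $g_{10}$ were zero, the cases $j=9,8,\dots,2$ would give $g_1=0$. So $g_{10}\ne0$, and the case $j=10$ gives
\begin{equation}\label{lead}
g_{10}(e_1g_{10}+2g_{11})=g_{10}^2\,(160-65t)/44\ne0 .
\end{equation}

\emph{The first three products.} Put $y=1/x$ and work with Laurent series at $x=\infty$. Let $v$ and $w$ be the polynomial parts of $x^4e(y)$ and $x^8g(y)$, and let $\equiv$ denote equality up to a polynomial of degree at most two. Then $w\equiv v^2+2e_5x^3$. With $d=x^2+(e_1/2-e_5)x$ we get
\[
v\equiv x^2(x^2+e_1x),\qquad w\equiv(v+d)(v-d)+v .
\]
So $x^2$, $v$ and $w$ cost three products.

\emph{The fourth product.} Put $h(y)=g_{10}+g_{11}y+\cdots$. We have $tf=x^{16}g^2+O(x^{-1})$ and, because $g_9=0$, also $w=x^8g-x^{-2}h$. Therefore the polynomial $b=tf-w^2$ equals $2x^6gh+O(x^{-1})$. For $\mu\in\C$ it follows that $w-\mu b=x^8g\,(1-2\mu y^2h)+O(x^{-1})$, and so
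\[
\sqrt{w-\mu b}=x^4e(y)\bigl(1-\mu y^2h-\tfrac12\mu^2y^4h^2+O(y^6)\bigr).
\]
The coefficient of $x^{-1}$ in this series is
\[
e_5-\mu\,[y^3](eh)-\tfrac12\mu^2g_{10}(e_1g_{10}+2g_{11}),
\]
where $[y^3]$ extracts the coefficient of $y^3$. By \eqref{lead} and $e_5\ne0$, it vanishes for some $\mu\ne0$. For this $\mu$ the square root equals $z+O(x^{-2})$, where $z$ is a polynomial and $z\equiv v$. Hence $w-\mu b\equiv z^2$, and
\[
tf=w^2+b\equiv\bigl(w+z/\sqrt\mu\bigr)\bigl(w-z/\sqrt\mu\bigr)+w/\mu .
\]
This takes one more product.

\emph{Convergence.} We have $1-(1-x)f(x)=x^{16}(1-\theta+\theta x)$, and this polynomial fixes 0 and 1. By induction the matrices $F_k=P-AX_k$ satisfy
\[
PF_k=F_kP=F_k,\qquad F_{k+1}=F_k^{16}\bigl((1-\theta)I+\theta F_k\bigr).
\]
The hypothesis implies $\|F_0\|<1$. So $\|F_{k+1}\|\le(|1-\theta|+|\theta|)\|F_k\|^{16}$ for all $k$, and $F_k\to0$. Finally, $\Xs-X_k=\Xs F_k$ and $F_k=A(\Xs-X_k)$.
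\end{proof}

If $X_0$ satisfies only \eqref{init}, finitely many Schulz steps make the residual small enough for the same argument to apply. The next result shows that Theorem \ref{hyper} does need transposition.

\begin{thm}\label{need}
For $\ell\ge4$ the polynomial $s_{2^\ell+1}(x)$ cannot be evaluated from $1$ and $x$ by $\ell$ products and complex linear combinations.
\end{thm}
\begin{proof}
Suppose that it can, and write $s=s_{2^\ell+1}$ and $N=2^{\ell-2}\ge4$. As $\deg s=2^\ell$, the $j$th product $u_j$ has degree $2^j$, and both its factors have degree $2^{j-1}$. We may scale all products and factors to be monic. Then $u_{\ell-1}=u_{\ell-2}^2+O(x^{3N/2})$ at $x=\infty$.

Write the factors of $u_\ell$ as $w\pm z$. Here $w=u_{\ell-1}+O(x^N)$ and $z=\zeta u_{\ell-2}+O(x^{N/2})$ for a scalar $\zeta$. Hence $z^2=\zeta^2w+O(x^{3N/2})$. For suitable scalars $\lambda$ and $\lambda'$ we obtain
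\[
s=w^2-z^2+\lambda w+O(x^N)=(w+\lambda')^2+O(x^{3N/2}).
\]
Since $\deg w=2N$, this gives $\sqrt s=w+\lambda'+O(x^{-N/2})$, which has no term in $x^{-1}$. On the other hand $\sqrt s=x^{2N}(1-1/x)^{-1/2}+O(x^{-2N-1})$, in which the coefficient of $x^{-1}$ is positive.
\end{proof}

\section{Concluding Comments}

When conjugate transposition is free, the best efficiency index of a fixed-coefficient iteration for generalized inverses is 2. Our results concern the number of calls to a general matrix multiplication routine. The classical algorithm can also exploit a Hermitian result by computing only one triangle, and we claim no saving of arithmetic over implementations that already do so.

We make no stability claim for Algorithms 1--3. Their reduction to $WW^*$ or $KK^T$ can worsen the conditioning, and the results of Section 6 cover only $A^\dagger$. We have run no numerical experiments.

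Two questions are left open here. One is which of the values $\nu+1$ and $\nu+2$ in Corollary \ref{count} is the right one when products are restricted to the size of the input. The other is whether the index of a stationary iteration can equal 2 without transposition.

\begin{thebibliography}{99}
\bibitem{BG} A. Ben-Israel, T.N.E. Greville, \emph{Generalized Inverses: Theory and Applications}, 2nd ed., Springer, New York, 2003.
\bibitem{CKM} L. Chen, E.V. Krishnamurthy, I. Macleod, Generalised matrix inversion and rank computation by successive matrix powering, \emph{Parallel Comput.} 20 (1994).
\bibitem{CLW} J.W. Cooley, P.A.W. Lewis, P.D. Welch, The fast Fourier transform algorithm: programming considerations in the calculation of sine, cosine and Laplace transforms, \emph{J. Sound Vib.} 12 (1970).
\bibitem{CT} A. Cordero, J.R. Torregrosa, Improving the efficiency of a Hyperpower method for approximating inverse matrices, arXiv:2609.04433 (2026).
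\bibitem{DPS} J.-G. Dumas, C. Pernet, A. Sedoglavic, Some fast algorithms multiplying a matrix by its adjoint, arXiv:2101.01025 (2021).
\bibitem{KKRP} M.V. Kostadinov, M. Krsti\'c, K. Rajkovi\'c, M.D. Petkovi\'c, Algorithm with variable coefficients for computing matrix inverses, arXiv:2603.08196 (2026).
\bibitem{Kung} H.T. Kung, A bound on the multiplicative efficiency of iteration, \emph{J. Comput. System Sci.} 7 (1973).
\bibitem{PS} V.Y. Pan, R. Schreiber, An improved Newton iteration for the generalized inverse of a matrix, with applications, \emph{SIAM J. Sci. Stat. Comput.} 12 (1991).
\bibitem{PSZ} V.Y. Pan, F. Soleymani, L. Zhao, Highly efficient computation of generalized inverse of a matrix, arXiv:1604.07893 (2016).
\bibitem{PKR} M.D. Petkovi\'c, M. Krsti\'c, K.P. Rajkovi\'c, Rapid generalized Schultz iterative methods for the computation of outer inverses, \emph{J. Comput. Appl. Math.} 344 (2018).
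\bibitem{PP} M.D. Petkovi\'c, M.S. Petkovi\'c, Hyper-power methods for the computation of outer inverses, \emph{J. Comput. Appl. Math.} 278 (2015).
\bibitem{Sao} P. Sao, Fast evaluation of truncated Neumann series by low-product radix kernels, arXiv:2602.11843 (2026).
\bibitem{SID} J. Sastre, J. Ib\'a\~nez, E. Defez, Boosting the computation of the matrix exponential, \emph{Appl. Math. Comput.} 340 (2019).
\bibitem{Schulz} G. Schulz, Iterative Berechnung der reziproken Matrix, \emph{Z. Angew. Math. Mech.} 13 (1933), 57--59.
\bibitem{Stan} P.S. Stanimirovi\'c, Self-correcting iterative methods for computing $\{2\}$-inverses, \emph{Arch. Math. (Brno)} 39 (2003), 27--36.
\end{thebibliography}

\end{document}
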